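# The Price of Bootstrapping without Target Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-horizon temporal difference learning (FHTD) converges off-policy with linear function approximation. It was proposed as a way past the deadly triad that should need no target network. We determine what this convergence costs, and whether any other arrangement of one-step bootstrapping costs less.

On every prediction problem with noisy rewards, optimally tuned FHTD needs $\max(1,\Gamma)^{2H}$ samples, up to factors polynomial in the horizon $H$. Here $\Gamma>1$ exactly when ordinary TD is unstable at some complex discount factor of smaller modulus. In particular, FHTD is exponentially slow on a noisy version of Baird's counterexample, and it can be exponentially slower than TD.

We then consider Bellman-complete problems whose features have conditioning $\kappa$. The best fixed ratios between the horizons' step sizes give sample complexity $\kappa^{\Theta(\log H)}$. Our main theorem covers every linear network of semi-gradient TD learners, of any size. The best such network pays $\kappa^{\Theta(\log H/\log\log H)}$ in time or in error amplification, up to a factor polynomial in $H$. With target networks the cost is polynomial.

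## 1 Bootstrapping and Stability

A temporal difference (TD) method trains one prediction toward another. With function approximation and off-policy data, the resulting feedback can make the weights diverge. This combination is known as the *deadly triad* (Sutton and Barto 2018). The usual remedy is a *target network*, a delayed copy of the weights from which the targets are computed.

De Asis et al. (2020) proposed removing the feedback altogether. Their fixed-horizon methods keep one value function for each horizon $h\le H$ and train it toward the value function for horizon $h-1$. They showed convergence on Baird's counterexample, conjectured that FHTD needs no more samples than TD, and suggested that it makes target networks unnecessary. Their proposal raises a general question: can the triad be overcome just by choosing which predictions bootstrap from which?

We answer this question for one-step methods with linear features. Without feedback every error eventually disappears, but it can grow enormously as it passes along the chain of horizons. This happens even when the features represent every Bellman backup exactly. For such problems, with feature covariance at least $I/\kappa$, we obtain the following worst-case costs for large $\kappa$ and $H$.

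| Method | Cost | Result |
|---|---|---|
| FHTD with a common step size | $\kappa^{\Theta(H)}$ | Theorems 1 and 2 |
| FHTD with the best fixed step-size ratios | $\kappa^{\Theta(\log H)}$ | Theorem 2 |
| The best TD network | $\kappa^{\Theta(\log H/\log\log H)}$, up to $H^{O(1)}$ | Theorem 3 |
| FHTD with target networks | $(\kappa H)^{O(1)}$ | Proposition 1 |

The first two rows count samples, for both prediction and control. The last two concern prediction, and the cost there bounds both the number of steps and the amplification of errors.

## 2 MDPs and Linear TD Methods

Each state-action pair $x$ has a feature vector $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Terminal states have zero features, rewards lie in $[-1,1]$, and $\gamma\in(0,1]$.

The learner receives independent transitions $(X_t,R_t,S'_t)$, with $X_t$ drawn from an arbitrary fixed distribution. We write $\phi_t=\phi(X_t)$. In a *prediction* problem each state has one action, which represents the target policy, and $\phi'_t$ is the next state's feature vector. Let
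$$\Sigma=\mathbb E[\phi_t\phi_t^\top]\succeq I/\kappa,\qquad C=\mathbb E[\phi_t\phi_t'^\top],\qquad \kappa\ge2 .$$

The least-squares backup and the fixed-horizon solutions are
$$F(w)=\Sigma^{-1}\mathbb E\big[\phi_t\big(R_t+\gamma\max_a w\cdot\phi(S'_t,a)\big)\big],\qquad w_*^0=0,\quad w_*^h=F(w_*^{h-1}).$$

A problem is *Bellman complete* if the Bellman backup of every linear function is again linear. The weights $w_*^h$ then give the exact optimal values. Moreover, $F$ is nonexpansive in the norm $|w|=\sup_x|w\cdot\phi(x)|$, which satisfies
$$\|w\|/\kappa\le|w|\le\|w\|.\tag{1}$$
We denote this class of problems by $\mathcal C_\kappa$. For a prediction problem in $\mathcal C_\kappa$, the matrix $M=\gamma\Sigma^{-1}C$ satisfies $(Mw)\cdot\phi(x)=\gamma\mathbb E[w\cdot\phi'\mid x]$. Hence $|Mw|\le|w|$, including for complex $w$.

A prediction problem is *$\sigma$-noisy* if $\mathbb E[\operatorname{Var}(R_t\mid\phi_t,\phi'_t)\,\phi_t\phi_t^\top]\succeq\sigma^2I$ with $\sigma>0$.

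Baird (1995) showed that TD can diverge even when every value function is representable. Target networks (Mnih et al. 2015) restore convergence under various conditions (Zhang, Yao, and Whiteson 2021; Zanette and Wainwright 2022; Chen, Clarke, and Maguluri 2023; Fellows, Smith, and Whiteson 2023; Lee 2026). Those results show that target networks help. They leave open whether another bootstrapping structure could do as well. Chains of value functions related to FHTD have also been proposed by Schmitt, Shawe-Taylor, and van Hasselt (2022).

Exponential lower bounds are known when only the true value function is assumed linear (Wang, Foster, and Kakade 2021). They arise from growth in the powers of $M$, which also governs fitted Q-iteration (Perdomo et al. 2023). In $\mathcal C_\kappa$ these powers are bounded, so the obstruction studied here is a different one.

Its closest relatives are string instability in vehicle platoons (Seiler, Pant, and Hedrick 2004; Middleton and Braslavsky 2010) and resolvent bounds on transient growth (Trefethen and Embree 2005). We borrow their frequency-domain viewpoint. To our knowledge, the sample complexities and the separation proved below are new.

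## 3 Fixed-horizon TD and TD Networks

### Fixed-horizon TD

With $w^0_t=0$, fixed-horizon Q-learning updates all horizons $h=1,\dots,H$ simultaneously:
$$w^h_{t+1}=w^h_t+\alpha_tc_h\Big(R_t+\gamma\max_a w_t^{h-1}\cdot\phi(S'_t,a)-w^h_t\cdot\phi_t\Big)\phi_t .\tag{2}$$
We use the name FHTD for both prediction and control. The *schedule* $\alpha_t\in[0,1]$ is deterministic, and the *pattern* $c_h\in(0,1]$ is fixed. The original algorithm has $c_h\equiv1$.

**Definition 1.** For a given problem and pattern, and for $\epsilon\le1/2$, the *sample complexity* $N(H,\epsilon)$ is the least $T$ for which some schedule achieves
$$\max_{h\le H}\mathbb E\|w_T^h-w_*^h\|^2\le\epsilon^2$$
from every initialization with $\max_h\|w_0^h\|\le1$. We define $\bar N(H,\epsilon)\le N(H,\epsilon)$ in the same way, but allow any output $\sum_{u=1}^T\beta_uw_u$ with deterministic weights $0\le\beta_1\le\dots\le\beta_T$ that sum to one.

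The schedule may be tuned with full knowledge of the problem. The second quantity covers uniform, tail and exponential averaging of the iterates.

### TD Networks

To allow arbitrary bootstrapping structures, we use a linear version of the TD networks of Sutton and Tanner (2004). A *TD network* keeps $K$ weight vectors, the rows of $W\in\mathbb R^{K\times d}$. It performs the update
$$W_{t+1}=W_t+\alpha_t\big(bR_t+VW_t\phi'_t-UW_t\phi_t\big)\phi_t^\top\tag{3}$$
and outputs the weights $W^\top o$. The matrices $U,V\in\mathbb R^{K\times K}$ and vectors $b,o\in\mathbb R^K$ are arbitrary.

Thus each learner's error may be any linear combination of the reward and all predictions at the current and next states. Examples include TD(0), FHTD with any pattern, coupled learners with different discounts, and FHTD with weights shared linearly between horizons.

After stacking the rows of $W$, the expected update has the matrix
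$$\mathbf A=U\otimes\Sigma-V\otimes C .$$

### Frequency Response

Let $G_{t,u}=\prod_{s=t}^{u-1}(I-\alpha_s\mathbf A)$ and $G_t=\sum_{u\ge\max(t,1)}\beta_uG_{t,u}$. The matrix $G_t$ maps a change in the weights at time $t$ to the expected change in the averaged weights. Unless averaging is mentioned, $\beta_T=1$ and $G_t=G_{t,T}$.

Our lower bounds rest on an identity that holds for every schedule.

**Lemma 1.** *Let $\operatorname{Re}\zeta\ge0$. There are scalars with $|\theta|\le1$ and $|\theta_t|\le1$ such that*
$$I=\theta G_0+\sum_{t<T}\theta_t\alpha_tG_{t+1}(\zeta+\mathbf A).\tag{4}$$
*With averaging, (4) holds for real $\zeta\ge0$, with $|\theta|\le1$ and $\sum_t\theta_t^2\le2T^2$.*

*Proof.* Let $p_t=\prod_{s<t}(1+\alpha_s\zeta)$. Then $p_0=1$ and $|p_t|$ is nondecreasing. For $t<u$,
$$p_{t+1}G_{t+1,u}-p_tG_{t,u}=\alpha_tp_tG_{t+1,u}(\zeta+\mathbf A).$$
Sum over $t<u$, average over $u$, and divide by $\bar p=\sum_u\beta_up_u$. This gives (4) with $\theta=1/\bar p$ and $\theta_t=p_t/\bar p$.

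Without averaging, $\bar p=p_T$. With averaging and real $\zeta$, we have $\bar p\ge p_t\sum_{u>t}\beta_u\ge p_t(T-t)/T$. The bounds follow in both cases. ∎

Conversely, a bounded resolvent implies efficient learning.

**Lemma 2.** *Let $w_{t+1}=w_t+\alpha(\hat b_t-\hat{\mathbf A}_tw_t)$ have i.i.d. coefficients, with $\|\hat{\mathbf A}_t\|\le2$ and $\|\hat b_t\|,\|w_0\|\le m$ for some $m\ge1$. Suppose that the eigenvalues of $\mathbf A=\mathbb E\hat{\mathbf A}_t$ have positive real parts, and that*
$$\|(i\omega+\mathbf A)^{-1}\|\le m/|1+i\omega|\quad\text{for all real }\omega .$$
*Let $w_*=\mathbf A^{-1}\mathbb E\hat b_t$ and $\epsilon\le1/2$. For some constant $\alpha\le1$ and some $T=O(m^{10}\epsilon^{-2}\log(m/\epsilon))$, we have $\mathbb E\|w_T-w_*\|^2\le\epsilon^2$, $\|G_0\|\le1/2$, and $\|G_t\|\le2m$ for all $t$.*

*Proof.* This is a standard Lyapunov argument, given in Appendix A. ∎

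## 4 Sample Complexity of Fixed-horizon TD

### A Common Step Size

Reward noise excites the chain of horizons at every frequency. The next lemma limits how strongly an accurate learner can respond.

**Lemma 3.** *Suppose FHTD achieves accuracy $\epsilon$ in $T$ steps on a $\sigma$-noisy prediction problem. Take $\zeta$ as in Lemma 1 and $u\in\mathbb C^d$, and define*
$$x^0=0,\qquad x^h=(\zeta/c_h+\Sigma)^{-1}(u+\gamma Cx^{h-1}).$$
*Set $\tau=\sqrt T$, or $\tau=\sqrt2\,T$ with averaging. Then, for every $h$,*
$$\|x^h\|\le\|(G_0x)^h\|+\tau\epsilon\|u\|/\sigma .\tag{5}$$
*Also, $\|(G_0w_0)^h\|\le\epsilon$ whenever accuracy $\epsilon$ is achieved from both $w_0$ and $-w_0$.*

*Proof.* The expected error of the output is $G_0(w_0-w_*)$. Subtracting the errors for $w_0$ and $-w_0$ gives the last claim.

Fix $h$ and condition on all the feature vectors. The output at horizon $h$ is then affine in the rewards, which are conditionally independent. The coefficient of $R_t$ is $\alpha_t\hat L_t\phi_t$, where the matrix $\hat L_t$ depends only on transitions after time $t$. Its mean $L_t$ is the map $u\mapsto(G_{t+1}(c\otimes u))^h$. The mean square error is at least the expected conditional variance, so
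$$\epsilon^2\ge\sigma^2\sum_t\alpha_t^2\,\mathbb E\|\hat L_t\|_F^2\ge\sigma^2\sum_t\alpha_t^2\|L_t\|^2 .$$
Finally, $(\zeta+\mathbf A)x=c\otimes u$. Apply (4) to $x$ and use Cauchy–Schwarz. ∎

Writing $\rho$ for spectral radius, define the *gain* of a prediction problem as
$$\Gamma=\max_{\operatorname{Re}\zeta\ge0}\rho\big(L(\zeta)\big),\qquad L(\zeta)=\gamma(\zeta+\Sigma)^{-1}C .$$
Let $\Gamma_{\mathbb R}$ be the same maximum over real $\zeta\ge0$.

**Theorem 1.** *Let $c_h\equiv1$. On every prediction problem,*
$$N(H,\epsilon)\le(\kappa H)^{O(d)}\max(1,\Gamma)^{2H}\,\epsilon^{-2}\log(1/\epsilon).$$
*If the problem is $\sigma$-noisy, $\Gamma>1$ and $\epsilon\le\frac{\Gamma-1}{2(\Gamma+1)}$, then*
$$N(H,\epsilon)\ge\frac{\sigma^2(\Gamma^H-1)^2}{16\,\epsilon^2}.$$
*Under the same conditions on $\Gamma_{\mathbb R}$, we have $\bar N(H,\epsilon)\ge\sigma(\Gamma_{\mathbb R}^H-1)/(6\epsilon)$. Both lower bounds hold even if accuracy is required only from initializations that are identical across horizons.*

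*Proof.* Let $\mathsf S$ shift each horizon to the next, so that $\mathbf A=I\otimes\Sigma-\gamma\mathsf S\otimes C$.

*Lower bounds.* Choose $\zeta$ and a unit vector $v$ with $L(\zeta)v=\xi v$ and $|\xi|=\Gamma$. In Lemma 3 take $u=(\zeta+\Sigma)v=\gamma Cv/\xi$, so that $\|u\|\le1/\Gamma$. Then $x^h=\sum_{k<h}\xi^kv$, and therefore
$$\|x^H\|\ge\frac{\Gamma^H-1}{\Gamma+1}.$$

We can write $x=\sum_{k<H}\xi^k(\mathsf S^k\mathbf 1)\otimes v$. The matrix $G_0$ commutes with the shift. By Lemma 3, each real linear map $v\mapsto(G_0(\mathbf1\otimes v))^h$ has norm at most $\epsilon$. Hence
$$\|(G_0x)^H\|\le\epsilon\,\frac{\Gamma^H-1}{\Gamma-1}\le\frac{\Gamma^H-1}{2(\Gamma+1)}.$$
Now (5) gives $\tau\ge\sigma(\Gamma^H-1)/(4\epsilon)$. With averaging, the same argument applies to real $\zeta$.

*Upper bound.* Let $\Lambda=\max(1,\Gamma)\le\kappa$, and rescale $w^h$ by $\Lambda^{-h}$. The rescaled recursion has resolvent
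$$\sum_{k<H}\mathsf S^k\otimes(L(i\omega)/\Lambda)^k(i\omega+\Sigma)^{-1}.$$
In Schur form, $L/\Lambda$ is a diagonal contraction plus a strictly triangular matrix of norm at most $2\kappa$. Any product containing $d$ strictly triangular factors vanishes, so $\|(L/\Lambda)^k\|\le(2\kappa H)^d$ for $k<H$. Apply Lemma 2 with $m=\kappa H(2\kappa H)^d$ and accuracy $\epsilon\Lambda^{-H}$. ∎

The gain has a direct interpretation. TD with discount $z$ has expected update matrix $\Sigma-zC$. This matrix has eigenvalue $-\zeta$ exactly when $\gamma/z$ is an eigenvalue of $L(\zeta)$. So $\gamma/\Gamma$ is the radius of the largest disc about zero of *complex* discounts on which TD is stable. Complex discounts were studied for another purpose by De Asis, Bennett, and Sutton (2018).

On a noisy problem, FHTD is therefore polynomial in $H$ if and only if TD is stable for all complex $|z|<\gamma$. This condition holds on-policy, because $\mathbb E[\phi'\phi'^\top]\preceq\Sigma$ makes $\Sigma^{1/2}L(\zeta)\Sigma^{-1/2}$ a contraction. Off-policy, instability of TD anywhere in that disc becomes exponential sample complexity for FHTD.

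### Horizon-dependent Step Sizes

A natural response is to let early horizons learn faster than late ones. This cannot give a bound polynomial in $H$, but an interleaved pattern can.

Let $j(h)$ be the largest $j$ such that $2^j$ divides $h$. The *ruler pattern* is
$$c_h=r^{-j(h)},\qquad r=\lceil32\kappa^3\rceil,$$
with exponents $0,1,0,2,0,1,0,3,\dots$. The same sequence appears in the silver step sizes of Altschuler and Parrilo (2023), where it is indexed by time. Here it ensures that any two horizons with the same speed are separated by a slower one, which damps the oscillations that they amplify.

**Theorem 2.**

*(a) For each $\kappa\ge2^{24}$ there is a two-state prediction problem in $\mathcal C_\kappa$ on which every pattern satisfies $\bar N(H,1/2)\ge\frac12\kappa^{(\ell-1)/2}$. Here $\ell=\frac15\log_2H$ in general, $\ell=\sqrt{H/8}$ for monotone patterns, and $\ell=H/8$ for constant patterns.*

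*(b) For $H\ge2$, on every prediction or control problem in $\mathcal C_\kappa$, the ruler pattern with a constant schedule gives*
$$N(H,\epsilon)\le\kappa^{O(\log H)}\epsilon^{-2}\log^3(1/\epsilon).$$
*For $c_h\equiv1$, the same bound holds with $\kappa^{O(H)}$.*

*Proof.* Appendix B proves (a) by counting how many horizons can share a time scale. Appendix C proves (b) by tracking how quickly each horizon's weights move at every time scale. ∎

The problem in (a) belongs to a family that we use again in Section 6. Two states are sampled in the ratio $k^2:1$, where $k\ge1$, and both lead to state 2. Rewards are independent fair signs. The features are
$$\phi(1)=(s_1,s_2)/k,\qquad\phi(2)=(s_1,-s_2),\qquad s_1^2+s_2^2=1,\quad s_1,s_2>0 .$$
They represent every function on the two states.

Here $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_i=2s_i^2/(k^2+1)$, and $\sigma^2=\min_i\lambda_i$. The matrix $C=\mathbb E[\phi]\,\phi(2)^\top$ has rank one. The eigenvalues of $L(\zeta)$ are therefore $0$ and $\gamma g(\zeta)$, where
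$$g(\zeta)=\phi(2)^\top(\zeta+\Sigma)^{-1}\mathbb E[\phi]=\frac{k+1}2\,\frac{\lambda_1}{\zeta+\lambda_1}-\frac{k-1}2\,\frac{\lambda_2}{\zeta+\lambda_2}.\tag{6}$$
At $\zeta=0$ the two terms sum to $1$. Between the scales $\lambda_1$ and $\lambda_2$, one feature lags behind the other and this cancellation is lost.

## 5 The Limits of TD Networks

We now ask whether any TD network is polynomial in both $\kappa$ and $H$.

**Definition 2.** A TD network has *cost at most $T$*, where $T\ge2$, if $\|U\|,\|V\|,\|b\|,\|o\|\le T$ and the following holds. On every prediction problem in $\mathcal C_\kappa$ with $\gamma=1$, some schedule of length $T$ satisfies:

1. *Forgetting:* $\|G_0\|\le1/2$.
2. *Bounded amplification:* $\|G_t\|\le T$ for all $t$.
3. *Accuracy:* at the fixed point of the expected update, the output is within $1/2$ of $w_*^H$.

The network may depend on $H$ and $\kappa$, and its size $K$ is unrestricted. The schedule may also depend on the problem.

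**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\kappa\ge2^{12}$ and all sufficiently large $H$, every TD network has cost at least*
$$\kappa^{\,c\log H/\log\log H}.$$
*Conversely, some TD network has cost $H^{O(1)}\kappa^{O(\log H/\log\log H)}$. That network reaches mean square error $\epsilon^2$ within $\epsilon^{-2}\log(1/\epsilon)$ times this many samples.*

The idea is that a network responds to a feature with variance $\lambda$ at frequency $\zeta$ only through the ratio $\zeta/\lambda$. A problem with two feature scales therefore ties together the network's responses at two different frequencies. This limits how quickly the effective depth of bootstrapping can grow as the frequency falls.

*Proof.* The construction is in Appendix D. For the lower bound, suppose that the cost is at most $T$, and put
$$Q=T^3,\qquad D=(\kappa/64)^{1/3}\ge4,\qquad\ell=\log Q/\log D .$$
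By (4) and the first two conditions, every problem in the class satisfies
$$\|(\zeta+\mathbf A)^{-1}\|\le2T^2\quad\text{for all }\zeta\ge0.\tag{7}$$

*Step 1: a family of problems.* Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}(\phi^*w)$. Fix complex numbers $|z|\le1$ and $|a|\le D$. Let $(a_1,a_2)=(a,1-a)$ and $p=2z(a_1,a_2)^\top$.

For each complex $\vartheta$ of modulus one, introduce three states with features
$$\phi(x_{1,\vartheta})=\frac{\vartheta e_1}{4D},\qquad\phi(x_{2,\vartheta})=\frac{\vartheta e_2}{4D^{3/2}},\qquad\phi(y_\vartheta)=\frac{\vartheta(e_1+e_2)}2 .$$
At each of these states, $n=p^*\phi$ satisfies $|n|\le1$. The state moves to $y_{n/|n|}$ with probability $|n|$ and terminates otherwise. Rewards are zero.

The expected next value is $\operatorname{Re}(\phi^*Mw)$, where $(Mw)_j=za_j(w_1+w_2)$. So the problem is Bellman complete. Sample $x_{j,\vartheta}$ with $j$ and $\vartheta$ uniform. Then
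$$\Sigma=\operatorname{diag}(\lambda_1,\lambda_2),\qquad\lambda_1=\frac1{64D^2},\qquad\lambda_2=\frac{\lambda_1}D=\frac1\kappa,\qquad C=\Sigma M .$$
The problem lies in $\mathcal C_\kappa$, and $\mathbf A$ is complex linear on $\mathbb C^{2K}$.

*Step 2: bounded powers.* Taking $z=0$ in (7) gives $\|(s+U)^{-1}\|\le Q$ for all $s\ge0$. Define
$$X(s)=(s+U)^{-1}V,\qquad X_a(s)=aX(s)+(1-a)X(Ds).$$

Fix $u\in\mathbb C^K$ and put $\zeta=\lambda_1s$. Let $(v_1,v_2)\in\mathbb C^K\times\mathbb C^K$ solve the system $(\zeta+\mathbf A)(v_1,v_2)=(z\lambda_ja_jVu)_{j=1,2}$. In components,
$$v_j=za_jX(\zeta/\lambda_j)(v_1+v_2+u).$$
Summing over $j$ gives $(I-zX_a(s))(v_1+v_2+u)=u$.

Each right-hand side $z\lambda_ja_jVu$ has norm at most $T\|u\|/64$. By (7), $\|v_1+v_2+u\|\le Q\|u\|$. Thus $I-zX_a(s)$ has an inverse of norm at most $Q$ throughout $|z|\le1$. Cauchy's estimate in $z$ yields
$$\|X_a(s)^k\|\le Q\qquad(k\ge0,\ s\ge0,\ |a|\le D).\tag{8}$$

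*Step 3: depth grows slowly.* Let $m=\lceil5+15\ell\rceil$. We claim that, for every $n\ge1$,
$$\|X(Ds)^n\|\le Q^{-4}\quad\Longrightarrow\quad\|X(s)^{nm}\|\le Q^{-4}.\tag{9}$$

The matrix polynomial $Y(a)=X_a(s)^n$ has $\|Y(0)\|\le Q^{-4}$ and is bounded by $Q$ on $|a|\le D$. On the circle $|a|=Q^{-3}$, the Schwarz lemma gives
$$\|Y(a)\|\le Q^{-4}+2Q|a|/D\le Q^{-1}.$$
Hence $\|Y(a)^m\|\le Q^{-m}$ on that circle. By (8), $\|Y(a)^m\|\le Q$ on $|a|=D$.

Apply Hadamard's three-circles theorem to $v^*Y(a)^mv'$ for arbitrary unit vectors $v,v'$. At $a=1$ the inner circle has weight $1/(1+3\ell)$, so
$$\|Y(1)^m\|\le Q^{1-m/(1+3\ell)}\le Q^{-4}.$$
This proves (9).

Now $\|X(Q^5)\|\le T/(Q^5-T)\le Q^{-4}$. Applying (9) a total of $\lceil15\ell\rceil$ times gives some $s\le Q^{-10}$ with
$$\|X(s)^n\|\le Q^{-4},\qquad n=m^{\lceil15\ell\rceil}.\tag{10}$$

*Step 4: accuracy requires depth $H$.* Fix $|z|=1$. Consider the problem whose states are the unit complex numbers $\vartheta$, sampled uniformly. State $\vartheta$ has feature $\vartheta$, reward $\operatorname{Re}\vartheta$ and successor $\bar z\vartheta$. This problem is in $\mathcal C_\kappa$, and $w_*^H=\sum_{k<H}z^k$.

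The network's output at its fixed point is
$$f(z)=o^\top(U-zV)^{-1}b=\sum_{k\ge0}z^k\,o^\top X(0)^kU^{-1}b .$$
By accuracy on the whole unit circle, the coefficient of $z^{H-1}$ has modulus at least $1/2$. Therefore
$$\|X(0)^{H-1}\|\ge\frac1{2T^2Q}\ge Q^{-2}.\tag{11}$$
Also $H-\frac12\le|f(1)|\le T^2Q^2$, so $H\le Q^3$.

For the $s$ in (10), the difference $X(0)-X(s)=sU^{-1}X(s)$ has norm at most $sQ^2$. Telescoping and using (8),
$$\|X(0)^{H-1}-X(s)^{H-1}\|\le HsQ^4\le Q^{-3}.$$
If $n<H$, then (8) and (10) would give $\|X(0)^{H-1}\|\le2Q^{-3}$, contradicting (11). Hence
$$H\le n\le(6+15\ell)^{6+15\ell}.$$
For $H\ge16$ this implies $6+15\ell\ge\log H/\log\log H$. Since $T=D^{\ell/3}$ and $D\ge\kappa^{1/6}$, the lower bound follows. ∎

Bounded amplification was used only to bound $\sum_t\alpha_t\|G_{t+1}\|$ by $T^2$. It can be replaced by tolerance to small perturbations. Suppose that every weight receives independent noise of standard deviation $\alpha_t/T$ at step $t$, and that the final weights have total mean square error at most $1$. The variance argument of Lemma 3 gives $\sum_t\alpha_t^2\|G_{t+1}\|^2\le T^2$, which suffices.

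A target network falls outside (3), because it copies weights directly without passing them through the features. This small difference removes the barrier.

**Proposition 1.** *Give each horizon of FHTD a target copy, updated by $\bar w^h\leftarrow\bar w^h+\alpha\eta(w^h-\bar w^h)$ with $\eta=1/(\kappa^2H)$. Let horizon $h+1$ bootstrap from $\bar w^h$, and take $c_h\equiv1$. On every prediction problem in $\mathcal C_\kappa$, the three conditions of Definition 2 hold with $T=(\kappa H)^{O(1)}$. The sample complexity is $(\kappa H)^{O(1)}\epsilon^{-2}\log(1/\epsilon)$.*

*Proof.* The expected update is block triangular with positive eigenvalues. Let $\zeta=i\omega$ and $E=(\zeta+\Sigma)^{-1}\Sigma$. The resolvent equations are
$$x^h=EM\bar x^{h-1}+(\zeta+\Sigma)^{-1}u^h,\qquad\bar x^h=(\eta x^h+\bar u^h)/(\zeta+\eta).$$
We have $\|E\|\le1$ and $\|E-I\|\le\kappa|\zeta|$. By (1), the map from $\bar x^{h-1}$ to $\bar x^h$ has $|\cdot|$-norm at most
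$$\frac{\eta(1+\kappa^2|\zeta|)}{|\zeta+\eta|}\le1+\kappa^2\eta=1+\frac1H .$$
Products of at most $H$ such maps are bounded by $e$. The inputs enter through factors of norm at most $\kappa^2H/|1+i\omega|$. Lemma 2 therefore applies with $m=(\kappa H)^{O(1)}$. ∎

## 6 Worked Examples

### Noise in Baird's Counterexample

The features are $\phi_i=2e_i+e_8$ for $i\le6$ and $\phi_7=e_7+2e_8$. The target policy always moves to state 7, and $\gamma=0.99$. States are uniform, and the importance ratio $\varrho$ equals $7$ with probability $1/7$ and is zero otherwise.

We sample transitions independently and replace the zero rewards by fair signs, which changes no value. We work in the seven-dimensional span of the features.

Multiplying $(\phi,\phi',R)$ by $\sqrt{\varrho/35}$ puts importance-weighted FHTD in the form (2). The proof of Theorem 1 uses only independence and the norm bounds on these triples. Its lower bounds also do not use $\alpha_t\le1$.

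Let $\Phi$ be the feature matrix and $\mathsf K=\Phi\Phi^\top$. On vectors that are constant over the first six states, $\mathsf K$ acts as $\left(\begin{smallmatrix}10&2\\12&5\end{smallmatrix}\right)$, with eigenvalues $2$ and $13$. Its other eigenvalues equal $4$. Consequently $\Sigma=\Phi^\top\Phi/245$ and $\sigma^2=2/1225$. With $s=245\zeta$, the nonzero eigenvalue of $L(\zeta)$ is
$$\gamma\,e_7^\top\mathsf K(s+\mathsf K)^{-1}\mathbf1=\gamma\,\frac{17s+26}{(s+2)(s+13)}.$$

Taking $s=4i$ gives $\Gamma^2\ge0.99^2\cdot53/37>1.4$. At the horizon $H=100$ used by De Asis et al., Theorem 1 yields
$$N(100,\,0.04)>10^{13}.$$
Their noiseless experiment converged within $10^4$ steps, after a large transient. Reward noise keeps restarting that transient.

Taking $s=1$ gives $\Gamma_{\mathbb R}\ge0.99\cdot43/42>1$. The dependence on $H$ thus remains exponential with averaging.

### A Problem Where TD Is Exponentially Faster

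In the family (6), take $k=10$, $s_1^2=0.1$ and $s_2^2=0.9$. Match the discount to the horizon by setting $\gamma=1-1/H$, with $H\ge4$.

Since $g(3\lambda_1)=\frac{11}8-\frac{27}8=-2$, both gains are at least $2\gamma$. For $\epsilon\le0.1$, FHTD needs $\Omega(4^H/\epsilon^2)$ samples, and $\Omega(2^H/\epsilon)$ with averaging.

TD's matrix $\mathbf A=\Sigma-\gamma C$ has determinant $\delta=\lambda_1\lambda_2/H$. Its trace is at least $\lambda_1+\lambda_2\ge2\sqrt\delta$, because $\operatorname{tr}C<0$. So its eigenvalues are positive, and
$$\|(i\omega+\mathbf A)^{-1}\|\le(|\omega|+2)/(\delta+\omega^2).$$
By Lemma 2, TD needs only $H^{O(1)}\epsilon^{-2}\log(1/\epsilon)$ samples. The conjecture that FHTD never needs more samples than TD therefore fails with linear function approximation, even when all horizons are initialized identically.

## 7 Discussion and future work

Removing feedback from bootstrapping guarantees convergence with linear features, but it does not guarantee efficient learning. We found the exact exponential rate of FHTD on every noisy prediction problem. We also found the best order of growth attainable by fixed step-size ratios and by arbitrary TD networks. All three are superpolynomial in the worst case, while target networks are polynomial.

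The lower bounds concern one-step semi-gradient updates with fixed features and a shared deterministic schedule. They do not cover preconditioning, gradient TD, multi-step returns, or training the horizons one at a time. Theorem 3 counts error amplification as a cost, and we have not proved it for sampling noise alone in exact arithmetic. Its constants, and those of the ruler pattern, are not optimized.

It would be useful to know whether milder interleavings help in practice, and whether the rate in Theorem 3 can be attained for control. Learned features raise a further question, since they can change the gain $\Gamma$ during training.

## Appendix A: Proof of Lemma 2

Let $P=\int_0^\infty e^{-t\mathbf A^\top}e^{-t\mathbf A}\,dt$, so that $\mathbf A^\top P+P\mathbf A=I$. Plancherel's theorem gives $P\preceq m^2I$, and $\|\mathbf A\|\le2$ gives $P\succeq I/4$.

Since $\|w_*\|\le m^2$, the mean-zero vector $\hat b_t-\hat{\mathbf A}_tw_*$ has norm at most $3m^2$. Put $e_t=w_t-w_*$ and $v_t=\mathbb E[e_t^\top Pe_t]$. For $\alpha\le1/(16m^2)$,
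$$v_{t+1}\le v_t-\alpha\mathbb E\|e_t\|^2+\alpha^2m^2\big(8\mathbb E\|e_t\|^2+18m^4\big)\le\Big(1-\frac\alpha{2m^2}\Big)v_t+18\alpha^2m^6 .$$
Hence
$$\mathbb E\|e_T\|^2\le16m^6e^{-\alpha T/(2m^2)}+144\alpha m^8 .$$
Take $\alpha=\epsilon^2/(288m^8)$ and $T=\lceil2m^2\alpha^{-1}\log(32m^6/\epsilon^2)\rceil$.

The same calculation without noise gives $\|(I-\alpha\mathbf A)^t\|\le2m\,e^{-\alpha t/(4m^2)}$. This proves the claims about $G_0$ and $G_t$. ∎

## Appendix B: Lower Bound for Step-size Patterns

Let $D=\sqrt\kappa$. Use the family (6) with $\gamma=1$, $k=\sqrt D\ge64$ and $s_1^2=Ds_2^2$. Then $\sigma^2=\lambda_2=2/(D+1)^2\ge1/\kappa$, and
$$g(y\lambda_2)=\frac{y(k^3+k^2-k+1)+2k^2}{2(y+k^2)(y+1)}\ \ge\ \begin{cases}1,&0\le y\le1,\\ D^{1/4},&1\le y\le D,\\ D/y,&y\ge D.\end{cases}\tag{12}$$
For the first case, the numerator minus the denominator is $y(k^3-k^2-k-1-2y)\ge0$. For the others, bounding the numerator below by $yk^3$ gives $k/8$ and $k^3/(8y)$ respectively.

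Suppose that accuracy $1/2$ is achieved in $T$ steps. Apply Lemma 3 with real $\zeta$ and $u=\mathbb E[\phi]$. The vector $x$ is real, so $\max_h\|(G_0x)^h\|\le\frac12\max_h\|x^h\|$. Hence
$$\max_h\|x^h\|\le\sqrt2\,T/\sigma\le2TD .$$

Moreover $\phi(2)\cdot x^h=g(\zeta/c_h)\,(1+\phi(2)\cdot x^{h-1})$, and $g$ is positive. So for every interval $I$ of horizons and every $\zeta\ge0$,
$$\prod_{h\in I}g(\zeta/c_h)\le2TD.\tag{13}$$

The $h$th diagonal block of $G_0$ is at least $(1-Tc_h)I$ and has norm at most $1/2$. Thus $c_h\ge1/(2T)$. Let $\ell\ge1$ be the integer with $D^{\ell-1}\le2T<D^\ell$. For $0\le j<\ell$, let *band* $j$ consist of the horizons with $D^j\le2Tc_h<D^{j+1}$, and let $n_j$ be its size. The bands partition the horizons.

Choose $\zeta=\lambda_2D^{j+1}/(2T)$. By (12), a horizon contributes to (13) a factor of:

- at least $1$ if it is in a band above $j$;
- at least $D^{1/4}$ if it is in band $j$;
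- at least $D^{-(j-i)}$ if it is in band $i<j$.

Taking $I$ to be all horizons gives
$$n_j\le4(\ell+1)+4\sum_{i<j}(j-i)n_i .$$
Since $4\sum_{i\ge1}i8^{-i}\le2/3$, induction gives $n_j\le12(\ell+1)8^j$. Therefore $H\le2(\ell+1)8^\ell\le32^\ell$.

If the pattern is monotone, each band is an interval. Taking $I$ to be band $j$ gives $n_j\le4(\ell+1)\le8\ell$, so $H\le8\ell^2$. If the pattern is constant, only one band is occupied, so $H\le8\ell$.

In every case $T\ge D^{\ell-1}/2$, which proves Theorem 2(a). ∎

## Appendix C: Upper Bound for the Ruler Pattern

Take a constant schedule with $1/\alpha$ an integer. For a bounded sequence $f$ indexed by $t\in\mathbb Z$, define
$$(\mathcal L_hf)_t=\sum_{s\ge0}a\Sigma(I-a\Sigma)^sf_{t-1-s},\qquad a=\alpha c_h .$$
Given bounded forcing sequences $n^h$, consider the system
$$e^0=0,\qquad e^h=\mathcal L_hf^h+n^h,\qquad f^h_t=F(w_*^{h-1}+e_t^{h-1})-w_*^h.\tag{14}$$
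Let $J=\lfloor\log_2H\rfloor+1$ and $\mathcal G=r^{J+1}$. Then $32\kappa^3H\le\mathcal G\le\kappa^{O(\log H)}$.

**Lemma 4.** *For the ruler pattern, if $|n_t^h|\le\nu$ for all $h,t$, then $|e_t^h|\le\mathcal G\nu$ for all $h\le H$ and all $t$.*

*Proof.* Extend the chain to $2^J-1$ horizons, with zero forcing on the added ones. Put $A=2\kappa^3\le r/16$, and define
$$\Omega_i(f)=\sup\{|f_t-f_s|:|t-s|\le r^i/\alpha\},\qquad k_h=\Omega_{j(h)}(e^{h-1}).$$
Because $F$ is nonexpansive, $|f_t^h|\le|e^{h-1}_t|$ and $\Omega_i(f^h)\le\Omega_i(e^{h-1})$. In particular, $|f^h_{t-1-s}-f^h_t|\le(1+as)k_h$.

Let $y=\mathcal L_hf^h$. The coefficients of $\mathcal L_h$ sum to $I$, so (1) gives
$$\|y_t-f^h_t\|\le\kappa k_h\sum_{s\ge0}a(1-a/\kappa)^s(1+as)\le Ak_h .$$
Also $y_{t+1}-y_t=a\Sigma(f^h_t-y_t)$, which has norm at most $aAk_h$. These two estimates give
$$\sup_t|e_t^h|\le\sup_t|e_t^{h-1}|+Ak_h+\nu,\tag{15}$$
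$$\Omega_i(e^h)\le\Omega_i(e^{h-1})+2Ak_h+2\nu,\tag{16}$$
$$\Omega_i(e^h)\le Ar^{i-j(h)}k_h+2\nu.\tag{17}$$

Suppose that $2^j$ divides $h_0$ and that $\Omega_i(e^{h_0})\le vr^i+2\nu$ for all $i\ge0$. We claim that
$$\sum_{h_0<h<h_0+2^j}k_h\le4r^{j-1}v+r^j\nu.\tag{18}$$
This is trivial for $j=0$. To pass from $j$ to $j+1$, split the block at $h=h_0+2^j$, for which $j(h)=j$.

The sum $S$ over the first half obeys (18). Iterating (16) gives
$$k_h\le r^jv+2AS+2^{j+1}\nu\le\tfrac32r^jv+\tfrac14r^{j+1}\nu .$$
By (17), the induction hypothesis applies to the second half with $v'=Ar^{-j}k_h$. The sum over that half is at most $k_h/4+r^j\nu$. The total is therefore at most
$$4r^{j-1}v+2r^j\nu+\tfrac54k_h\le4r^jv+r^{j+1}\nu,$$
which proves the claim.

Apply (18) with $h_0=0$, $v=0$ and $j=J$. Then (15) gives $|e_t^h|\le(Ar^J+H)\nu\le\mathcal G\nu$. ∎

*Proof of Theorem 2(b).* Let $e_t^h=w_t^h-w_*^h$, extended by zero for $t<0$. The update (2) reads
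$$e_{t+1}^h=e_t^h+a\Sigma(f_t^h-e_t^h)+am_t^h,$$
where $m_t^h$ is a martingale difference. Up to time $T$, the errors therefore solve (14) with
$$n_t^h=(I-a\Sigma)^te_0^h+\sum_{s<t}a(I-a\Sigma)^{t-1-s}m_s^h\qquad(0\le t\le T),$$
and with zero forcing at other times.

*Noise.* Since $|w_*^h|\le H$, the first term of $n_t^h$ has norm at most $2\kappa H$. Let $Y$ be the largest norm of the second term over $h\le H$ and $t\le T$. Lemma 4 gives $|e_t^h|\le\mathcal G(2\kappa H+Y)$. Consequently
$$\|m_t^h\|\le2\big(1+\|w_t^h\|+\|w_t^{h-1}\|\big)\le8\kappa\mathcal G(2\kappa H+Y).$$

For $p\ge2$, martingale differences $d_s$ in a Hilbert space satisfy $\|\sum_s d_s\|_{L^p}\le(p-1)\big(\sum_s\|d_s\|_{L^p}^2\big)^{1/2}$. This follows from Burkholder's (1988) square-function inequality and Minkowski's inequality.

Take $p=2+\log(HT)$. We have $\sum_sa^2(1-a/\kappa)^{2s}\le\alpha\kappa$, and taking the maximum costs a factor $(HT)^{1/p}\le e$. Hence
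$$\|Y\|_{L^p}\le\mathcal G^2p\sqrt\alpha\,\big(2\kappa H+\|Y\|_{L^p}\big).$$
The variable $Y$ is bounded. So if $\mathcal G^2p\sqrt\alpha\le1/2$, then $\|Y\|_{L^p}\le4\kappa H\mathcal G^2p\sqrt\alpha$.

*Initialization.* Let $\tilde e$ solve (14) with only the realized second term as forcing. Lemma 4 gives $|\tilde e_t^h|\le\mathcal GY$.

Put $q=1-\alpha/(2\kappa\mathcal G)$, and note that $c_h\ge1/\mathcal G$. A sequence bounded by $q^t$ is mapped by $\mathcal L_h$ to one bounded by
$$\frac{\kappa a}{q-1+a/\kappa}\,q^t\le2\kappa^2q^t.\tag{19}$$
Since $F$ is nonexpansive, induction on $h$ gives $|e_t^h-\tilde e_t^h|\le2\kappa H(2\kappa^2)^Hq^t$.

*Conclusion.* Combining these bounds with (1),
$$\big(\mathbb E\|e_T^h\|^2\big)^{1/2}\le\mathcal G^4p\sqrt\alpha+2\kappa^2H(2\kappa^2)^Hq^T .$$
Choose $1/\alpha=\lceil\mathcal G^{C_0}\epsilon^{-2}\log^2(1/\epsilon)\rceil$ and $T=\lceil\mathcal G^5\alpha^{-1}\log(1/\epsilon)\rceil$. Then $p=O(C_0\log\mathcal G+\log(1/\epsilon))$. For a large absolute constant $C_0$, we have $\mathcal G^2p\sqrt\alpha\le1/2$ and both terms are at most $\epsilon/2$.

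For $c_h\equiv1$, the estimate (19) with $q=1$ gives the conclusion of Lemma 4 with $\mathcal G=32\kappa^3H(2\kappa^2)^H$. The rest of the proof is unchanged. ∎

## Appendix D: A Network That Attains Theorem 3

Let $q=\max(2,\lceil\sqrt{\log H}\rceil)$, $n=q+1$ and $r=4q^2n\kappa^3$. In this appendix, the *level* $j(h)$ is the largest $j$ such that $q^j$ divides $h$, and $c_h=r^{-j(h)}$. No level exceeds $J=\lfloor\log_qH\rfloor$.

Give horizon $h$ a chain of $n$ learners, all with step size $\alpha c_h$:

- Learner $(h,1)$ has target $R+\gamma\phi'\cdot w^{h-1,n}$, where $w^{0,n}=0$.
- Learner $(h,i)$, for $i>1$, has target $\phi\cdot w^{h,i-1}$.

The output is $w^{H,n}$. This is a TD network. Its matrix is block triangular with positive eigenvalues, and its fixed point has $w^{h,i}=w_*^h$.

Let $\zeta=i\omega$ and $E_h=(I+\zeta\Sigma^{-1}/c_h)^{-1}$. The resolvent equations are
$$x^{h,i}=E_hx^{h,i-1}+(\zeta+c_h\Sigma)^{-1}u^{h,i},\qquad x^{h,0}:=Mx^{h-1,n}.$$
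We have $\|E_h\|\le\min(1,c_h/|\zeta|)$ and $\|E_h^n-I\|\le n\kappa|\zeta|/c_h$.

For $\zeta\ne0$, let $j_*$ be the largest integer with $|\zeta|\le\kappa r^{-j_*}$. By (1), the $|\cdot|$-norm of $E_h^nM$ is at most
$$\begin{cases}\kappa^{-q},&j(h)>j_*,\\ \kappa,&j(h)=j_*,\\ 1+n\kappa^3r^{j(h)-j_*},&j(h)<j_*.\end{cases}$$

Consider a run of consecutive horizons, all of level at most $j_*$. It contains at most $q-1$ horizons of level $j_*$, and fewer than $q^{i+1}$ of level $j_*-i$. The product of the bounds over the run is at most
$$\kappa^{q-1}\exp\Big(n\kappa^3\sum_{i\ge1}q^{i+1}r^{-i}\Big)\le\kappa^{q-1}e^{1/2}\le\kappa^q .$$
Successive maximal runs are separated by a horizon that contributes $\kappa^{-q}$. So the product over any interval of horizons is at most $\kappa^q$. The same bound is immediate for $\zeta=0$.

Each block of the resolvent consists of such a product, possibly one more factor $M$, powers of some $E_h$ at both ends, and one factor $(\zeta+c_h\Sigma)^{-1}$. Hence
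$$\|(i\omega+\mathbf A)^{-1}\|\le\frac{Hn\,\kappa^{q+2}r^J}{|1+i\omega|}.$$
Since $4q^2n\le q^6$, we have $r^J\le H^6\kappa^{3J}$. Both $q$ and $J$ are $O(\log H/\log\log H)$. Lemma 2 now gives the cost and the sample bound in Theorem 3. ∎
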